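# Speed limit and bang cascade for weakly driven synchronisation to a limit cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast can a weak force bring an oscillator onto its limit cycle? We answer this question asymptotically for attracting hyperbolic cycles in any dimension, assuming that the transverse linearisation is controllable on every time interval. As the force bound $K$ tends to zero, the minimum time agrees up to $o(1)$ with the time at which the undriven orbit enters an explicit tube around the cycle. If the slowest Floquet mode is real, simple and excited, this time is logarithmic in $K$, with an explicit log-periodic correction. For smooth symmetric Liénard oscillators with a hyperbolic cycle and small $K$, we obtain the exact number of bangs from states at rest in any compact range of non-zero amplitudes. The same count holds on bounded exterior ranges for the weakly damped van der Pol oscillator, for every bound below the amplitude of the cycle. The critical bounds of the van der Pol oscillator decay geometrically, with asymptotic ratio the square root of the Floquet multiplier. Finally, we show that the count, recently proposed on numerical grounds for all amplitudes, fails far from the van der Pol cycle: for every positive damping coefficient, an additional bang is needed in infinitely many intervals of $K$.

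## I. Introduction

An oscillator left to itself approaches its limit cycle but never reaches it. Shortcuts to synchronisation complete this approach in a finite time by means of an external force [1,2]. When the force is limited to $|F|\le K$, the basic questions are how long the fastest shortcut takes and how complicated it is.

Ríos-Monje, Plata, Guéry-Odelin and Prados [3] posed these questions for the Liénard equation. They showed that the optimal force is bang-bang and derived its final conditions. Their computations for the van der Pol oscillator revealed a cascade: as $K$ decreases through critical values $K_{cn}$, more and more bangs are needed. They proposed a counting rule in terms of the *critical trajectories*, which end at the extreme points of the cycle, and asked for analytical expressions for the critical values and curves. The optimality of the critical trajectories and the dependence of the minimum time on $K$ were examined only numerically.

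More is known when the target is a point. There is a classical theory for second-order equations [4], including those of van der Pol and Liénard [5–7]. The closest asymptotic result is Ovseevich's [8]: in the damping of a conservative pendulum, the number of switchings is of order $1/K$ and the critical bounds decay like $1/n$. Recent work gives switching densities for linear systems [9]. It also gives switching counts for a pendulum of variable length, whose fastest transfer may use more swings than are needed to reach the target [10]. These results do not cover a target that is itself an attracting motion.

Here we find the weak-force asymptotics of the minimum time for hyperbolic limit cycles in any dimension, under a controllability condition. For the Liénard equation we go beyond asymptotics and prove the counting rule of Ref. [3] for weak forces and compact ranges of amplitudes. The main difficulty is that Pontryagin's Maximum Principle (PMP) gives only necessary conditions. A competing trajectory can gain time during each of a diverging number of swings, and these gains have to be weighed against a delay at the very end. We show that the delay prevails on compact sets. For sufficiently distant states of the van der Pol oscillator the gain can prevail instead, and the rule then fails.

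Section II introduces the model and Sec. III states the results. Section IV discusses the van der Pol oscillator and Sec. V concludes. All proofs are in the Appendix.

## II. Model

We consider

$$\dot z=f(z)+F(t)\,b(z),\qquad z\in\mathbb R^d,\qquad |F(t)|\le K,\tag{1}$$

with $f,b\in C^\infty$ and $F$ measurable. The undriven system has a cycle $\Gamma$ of period $P$, whose $d-1$ non-trivial Floquet multipliers lie inside the unit circle. Its basin is $\mathcal B$, and $T_K(z_0)$ is the minimum time needed to reach $\Gamma$ from $z_0$.

In all the situations below, trajectories are uniformly bounded on bounded time intervals. Filippov's theorem therefore provides an optimal force whenever $\Gamma$ can be reached. PMP [11] provides a non-zero costate $p$ and a constant $p_0\le0$ such that

$$\dot p=-\partial_z[p\cdot(f+Fb)],\qquad p\cdot f+K|p\cdot b|+p_0=0.\tag{2}$$

Moreover, $F=K\operatorname{sgn}(p\cdot b)$ wherever $p\cdot b\ne0$, and $p\cdot f=0$ at the final time.

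Let $\phi$ be the asymptotic phase, which is smooth on $\mathcal B$ [12,13]. We lift it to $\mathbb R$ along trajectories. Floquet's theorem gives transverse coordinates $\xi\in\mathbb R^{d-1}$ near $\Gamma$ in which

$$\dot\phi=1+FZ(\phi,\xi),\qquad \dot\xi=M\xi+F\beta(\phi)+R_0(\phi,\xi)+FR_1(\phi,\xi).\tag{3}$$

Here $M$ is a constant real matrix with spectrum in the left half-plane, $R_0=O(|\xi|^2)$ and $R_1=O(|\xi|)$. All functions are $2P$-periodic in $\phi$, and $\beta(\phi+P)=S\beta(\phi)$ for a matrix $S$ with $S^2=1$ and $SM=MS$. We assume controllability in the following form.

**(C)** For $\eta\ne0$, the function $\eta\cdot e^{-Mt}\beta(t)$ does not vanish identically on any interval.

The displacements that a unit force can produce in the linearised system, on arrival at phase $\theta$, form the set

$$W(\theta)=\Big\{\int_0^\infty e^{Ms}\beta(\theta-s)\,u(s)\,ds:\ |u|\le1\Big\}.\tag{4}$$

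It is compact, convex, symmetric and continuous in $\theta$. Such sets are familiar from linear periodic control [14].

The explicit formulas require one more assumption.

**(S)** Exactly one non-trivial multiplier $\rho$ has maximal modulus, and it is real and simple.

In that case we write $|\rho|=e^{-\lambda P}$. Let $e_1$ and $e_1^*$ be right and left eigenvectors of $M$ for the eigenvalue $-\lambda$, with $e_1^*\cdot e_1=1$. The undriven orbit from $z_0$ satisfies $e^{\lambda t}\xi(t)\to\psi(z_0)e_1$, which defines the isostable coordinate $\psi$ [13,15]. We set

$$G(\theta)=\min_{\eta\cdot e_1=1}\int_0^\infty|\eta\cdot e^{Ms}\beta(\theta-s)|\,ds,\qquad L(\theta)=\theta+\frac1\lambda\ln G(\theta).\tag{5}$$

Our main example is the Liénard equation,

$$\dot x=v,\qquad \dot v=-\mu h(x)v-V'(x)+F,\tag{6}$$

under the following conditions.

**(L)** The functions $h$ and $V$ are smooth and even, and $V'(x)>0$ for $x>0$. A limit cycle attracts every point except the origin, and $\lambda=P^{-1}\oint\mu h\,dt>0$.

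These conditions hold for the van der Pol oscillator, $h=x^2-1$ and $V=x^2/2$, for every $\mu>0$; see Ref. [16] for hyperbolicity. We denote the extreme points of the cycle by $(\pm A,0)$, and the periodic solution starting at $(-A,0)$ by $x_{\ell c}(t)$.

A *swing* is an arc that starts at rest and ends at the next zero of $v$, or earlier on arrival at $\Gamma$. The *amplitude* of a state at rest is $|x|$. Using the symmetry $(x,v,F)\mapsto-(x,v,F)$, we draw every swing as a graph in the half-plane $v\ge0$.

An undriven swing from amplitude $a$ ends at an amplitude $\Pi(a)$ after a time $\vartheta(a)$. Put $\delta=e^{\lambda P/2}=1/\Pi'(A)$, and define

$$k(a)=\lim_{j\to\infty}\delta^j[\Pi^j(a)-A],\qquad \chi(a)=\sum_{j\ge0}\Big[\frac P2-\vartheta(\Pi^j(a))\Big],\tag{7}$$

$$w(t)=\frac{|\dot x_{\ell c}(t)|}{V'(A)}\exp\Big[\mu\int_0^th(x_{\ell c})\,dt'\Big],\qquad \Omega=\int_0^{P/2}w\,dt.\tag{8}$$

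The increasing function $k$ is the Koenigs function of $\Pi$. All these quantities belong to the undriven oscillator.

We next recall the critical trajectories of Ref. [3]. Set $x_{c0}=A$, and rewind the orbit with $F=-K$ from $(x_{c,n-1},0)$ into $v>0$. It is the graph of a positive function over a maximal interval $(-x_{cn},x_{c,n-1})$. This graph, with its end points, is the $n$th exterior *critical arc*. If the interval is unbounded, we put $x_{cj}=\infty$ for all $j\ge n$.

The same construction with $F=+K$ and $\hat x_{c0}=A$ defines the interior arcs and the numbers $\hat x_{cn}$, as long as $V'(\hat x_{c,n-1})>K$. With alternate arcs reflected, the arcs join into the critical trajectories. On them, $F=-K\operatorname{sgn}v$ outside the cycle and $F=+K\operatorname{sgn}v$ inside. The critical bounds are $K_{cn}=\sup\{K:x_{cn}(K)<\infty\}$.

The counting rule of Ref. [3], for a state at rest with amplitude $a$, is

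$$\text{number of bangs}=\begin{cases}n+1,& x_{c,n-1}<a<x_{cn},\\ n,&\hat x_{cn}<a<\hat x_{c,n-1},\\ n,& a=x_{cn}\ \text{or}\ a=\hat x_{cn}.\end{cases}\tag{9}$$

## III. Main results

The first two results hold in any dimension. The other three concern the Liénard equation.

**1. The minimum time.** *Assume (C), and let $Q\subset\mathcal B\setminus\Gamma$ be compact. Let $\tau_K(z_0)$ be the first time at which the undriven orbit from $z_0$ enters the tube $\{\xi\in KW(\phi)\}$. Then $T_K-\tau_K\to0$ uniformly on $Q$ as $K\to0$.*

*Suppose also that (S) holds and that $\psi\ne0$ on $Q$. Then $L$ is an increasing homeomorphism with $L(\theta+P)=L(\theta)+P$. Uniformly on $Q$, with $\phi_0=\phi(z_0)$,*

$$T_K(z_0)=L^{-1}\Big(\phi_0+\frac1\lambda\ln\frac{|\psi(z_0)|}{K}\Big)-\phi_0+o(1).\tag{10}$$

Thus $T_K$ is $\lambda^{-1}\ln(1/K)$ plus a periodic function of $\ln K$, up to $o(1)$. Multiplying the bound by $|\rho|$ asymptotically costs exactly one period.

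**2. The optimal force.** *Under the assumptions of Eq. (10), suppose that $\beta_1=e_1^*\cdot\beta$ has $\nu$ zeros per period, all simple. There are constants $t_*,\kappa>0$ such that, for small $K$, every optimal force from $Q$ is bang-bang on $[t_*,T_K-t_*]$. On this interval,*

$$F(t)=-K\operatorname{sgn}[\psi(z_0)\beta_1(\phi_0+t)],\tag{11}$$

*except within $O(e^{-\kappa t}+e^{-\kappa(T_K-t)})$ of the zeros of $\beta_1(\phi_0+t)$. The number of switchings in this interval is $\nu\ln K/\ln|\rho|+O(1)$.*

**3. The exact number of bangs.** *Let $I\subset(0,\infty)$ be a compact interval. Every optimal force from a state at rest with amplitude $a\in I\setminus\{A\}$ obeys Eq. (9) in each of the following cases:*

*(i) any Liénard oscillator satisfying (L), with $K\le K_0$, where $K_0>0$ depends on the oscillator and on $I$;*

*(ii) the van der Pol oscillator with $a>A$, any bound $0<K<A$, and $0<\mu\le\mu_0$, where $\mu_0>0$ depends only on $I$.*

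*In both cases, if $a$ is one of the critical amplitudes, the critical trajectory is the only optimal one.*

**4. The cascade.** *Assume (L). As $K\to0$, uniformly over all $n\ge1$ with $x_{cn}(K)\in I$,*

$$k(x_{cn})=K\,\Omega\,\frac{\delta^n-1}{\delta-1}\,\big[1+O(K\ln K^{-1})\big].\tag{12}$$

*The same formula holds for $-k(\hat x_{cn})$ when $\hat x_{cn}\in I$. The minimum time from a fixed amplitude $a\ne A$, $a>0$, is*

$$T_K=\theta-\chi(a)+o(1),\qquad\text{where}\quad K\int_{-\infty}^{\theta}w\,dt=|k(a)|.\tag{13}$$

*For the van der Pol oscillator with any $\mu>0$, the limit $k(\infty)$ is finite and, as $n\to\infty$,*

$$K_{cn}=\frac{(\delta-1)\,k(\infty)}{\Omega}\,\delta^{-n}\,\big[1+O(n\delta^{-n})\big].\tag{14}$$

**5. Failure of the rule for distant states.** *Consider the van der Pol oscillator with any $\mu>0$.*

*(a) Suppose that $K_{cn}<A$, as is the case for all large $n$. There is an amplitude $X$ such that, for every $K$ sufficiently close to $K_{cn}$, one has $x_{c,n-1}<X<x_{cn}$, but every optimal force from $(X,0)$ has at least $n+2$ bangs. Moreover, the critical trajectory is not optimal from the point of its $n$th arc with $|x|=X$.*

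*(b) Let $N(K)$ be the largest number of bangs of an optimal force, over all exterior states at rest. For large $n$ and $K_{c,n+1}\le K<K_{cn}$, we have $N(K)\in\{n+2,n+3\}$. The value is $n+3$ when $K$ is sufficiently close to $K_{c,n+1}$. It is $n+2$ when $K/K_{c,n+1}\ge1+CK\ln K^{-1}$, where $C$ depends only on $\mu$.*

## IV. The van der Pol oscillator

### A. Exterior points

Equation (14) gives $K_{cn}/K_{c,n+1}\to\delta$. The ratio of the cascade is therefore fixed by the cycle alone, although each threshold is defined by a trajectory that escapes to infinity. The rest of the phase plane enters only through $k(\infty)$. For weak damping, $\ln\delta=\pi\mu+O(\mu^2)$.

The failure in result 5 has a simple mechanism. At large $|x|$ the motion is overdamped. Near a critical bound, the critical trajectory brakes throughout a very long slow descent, and a trajectory that respects Eq. (9) must descend at least as slowly. Releasing the brake saves a time of order $\mu KX$, whereas the cost afterwards stays bounded as $X\to\infty$.

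The maximum of $n+2$ bangs reported in Ref. [3] is thus exceeded just above every sufficiently small threshold. By result 5(b), the relative width of these windows tends to zero along the cascade.

### B. Interior points

By Eq. (12), the interior and exterior critical curves are asymptotically mirror images in the coordinate $k$. For a fixed amplitude on either side of the cycle, the bounds at which a bang is added are asymptotic to $(\delta-1)|k(a)|\delta^{-n}/\Omega$. The number of bangs is $\ln(1/K)/\ln\delta+O(1)$. These statements are not uniform as the initial point approaches the origin.

### C. Optimal synchronisation time

Equation (13) shows that the growth of $T_K$ along the cascade is logarithmic. The approximate power laws seen in Ref. [3] can therefore describe only limited ranges of $K$.

The function $w$ vanishes linearly at the multiples of $P/2$. Hence the limiting curve in Eq. (13) has a square-root singularity once in every step of the cascade. This is the weak-force form of the non-smoothness found numerically in Ref. [3].

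## V. Conclusions

Under condition (C), the speed limit for weakly driven synchronisation is determined by the undriven orbit and by the convex sets $W(\theta)$. With a real, simple and excited slowest mode, it obeys the log-periodic law (10) in any dimension. For Liénard oscillators we have proved the counting rule for weak forces on compact ranges of amplitudes, and obtained the critical curves there. For the van der Pol oscillator we have also found the asymptotics of the critical bounds and shown that the rule does not extend to all amplitudes.

The constants $K_0$ and $\mu_0$ are not explicit, so result 3 does not certify a given numerical value such as $\mu=0.1$. We have not determined the optimal control near the unstable equilibrium. For general systems, result 2 does not count the switchings in the two end windows of length $t_*$.

## Appendix: Derivation of results 1–5

The letters $c$ and $C$ denote positive constants that may change from line to line. They are independent of $K$ and of the initial point in the compact set considered. We write $X\asymp Y$ when $cY\le X\le CY$.

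### 1. Result 1: the minimum time

*Linear response.* After a linear change of $\xi$, we have $\xi\cdot M\xi\le-2\alpha|\xi|^2$ for some $\alpha>0$. Fix a tube $|\xi|\le r$ on which $|\partial_\xi R_0|\le\alpha$. All undriven orbits from $Q$ satisfy $|\xi|\le r/2$ at a common time $t_1\ge1$. For small $K$, every driven orbit is $O(K)$-close to the undriven one up to $t_1$, and stays in the tube afterwards. In particular, all driven orbits from $Q$ stay in a fixed compact subset of $\mathcal B$.

Let $\xi^0$ be the undriven solution and $y=\xi-\xi^0$. For $t\ge t_1$ we have $|\xi^0|\le Ce^{-\alpha t}$ and $\phi=\phi_0+t+O(Kt)$. This phase shift changes $R_0(\phi,\xi^0)$ by $O(Kte^{-2\alpha t})$. Thus $d|y|/dt\le-\alpha|y|+CK$, which gives $y=O(K)$. Inserting this in Eq. (3), we get

$$\dot y=My+F\beta(\phi_0+t)+O(K^2t+Ke^{-\alpha t}).$$

Therefore, uniformly over admissible forces,

$$\xi(t)=\xi^0(t)+\int_0^te^{Ms}\beta(\phi_0+t-s)F(t-s)\,ds+O(K^2t+Ke^{-\alpha t}).\tag{A1}$$

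*Strict nesting.* Fix $\epsilon>0$. By (C), the Gramian

$$\mathcal G=\int_0^\epsilon e^{Ms}\beta(\theta+\epsilon-s)\,[e^{Ms}\beta(\theta+\epsilon-s)]^T\,ds$$

is positive definite, uniformly in $\theta$ by periodicity. For $\eta$ in a small ball, the control $u_\eta(s)=\eta\cdot e^{Ms}\beta(\theta+\epsilon-s)$ on $[0,\epsilon]$ is admissible and produces the displacement $\mathcal G\eta$. Splitting the integral (4) at $s=\epsilon$ gives

$$W(\theta+\epsilon)\supset e^{M\epsilon}W(\theta)+\{|\xi|\le c_\epsilon\},\qquad c_\epsilon>0.\tag{A2}$$

All the sets $W(\theta)$ thus contain a fixed ball, so $\tau_K=O(\ln K^{-1})$. Both $\tau_K$ and $T_K$ tend to infinity uniformly on $Q$, because undriven orbits stay away from $\Gamma$ on bounded time intervals. The error in Eq. (A1) is consequently $o(K)$ for $\min(T_K,\tau_K)\le t\le\tau_K+\epsilon$.

*Upper bound.* Put $\tau=\tau_K$ and $\theta=\phi_0+\tau$. By symmetry of $W$, the point $-\xi^0(\tau)/K$ is represented in Eq. (4) by some $u$. The force $F(t)=Ku(\tau-t)$ then gives $\xi(\tau)=o(K)$. Continue with $F(\tau+\epsilon-s)=Ku_\eta(s)$. This yields

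$$\xi(\tau+\epsilon)=K[\mathcal G\eta+o(1)],$$

uniformly and continuously in $\eta$. For small $K$, the map $\eta\mapsto\eta-\mathcal G^{-1}\xi(\tau+\epsilon)/K$ sends the small ball into itself. By Brouwer's theorem it has a fixed point, at which $\xi(\tau+\epsilon)=0$. Hence $T_K\le\tau_K+\epsilon$.

*Lower bound.* Suppose that $T=T_K\le\tau_K$. Since $\xi(T)=0$, Eq. (A1) places $\xi^0(T)$ within $o(K)$ of $KW(\phi_0+T)$. Also, $\xi^0(T+\epsilon)=e^{M\epsilon}\xi^0(T)+O(K^2)$. By Eq. (A2), this point belongs to $KW(\phi_0+T+\epsilon)$ for small $K$. Hence $\tau_K\le T_K+\epsilon$. As $\epsilon$ is arbitrary, $T_K-\tau_K\to0$.

*The explicit formula.* Under (S) we can take $2\alpha=\lambda$. Gronwall's inequality then gives $|\xi^0|\le Ce^{-\lambda t}$. Variation of constants, with $R_0=O(e^{-2\lambda t})$, gives $\xi^0(t)=e^{-\lambda t}[\psi e_1+o(1)]$ uniformly on $Q$.

The integral in Eq. (5) is the support function of $W(\theta)$, so

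$$G(\theta)=\max\{r:re_1\in W(\theta)\}.$$

This function is positive and continuous. It is $P$-periodic because $W(\theta+P)=SW(\theta)$ and $Se_1=\pm e_1$. Equation (A2) implies $G(\theta+\epsilon)>e^{-\lambda\epsilon}G(\theta)$, so $L$ is strictly increasing.

The norm with unit ball $W(\phi_0+t)$ takes the value $|\psi|e^{-\lambda t}[1+o(1)]/G(\phi_0+t)$ at $\xi^0(t)$. The condition for entering the tube is therefore

$$L(\phi_0+t)\ge\phi_0+\lambda^{-1}\ln(|\psi|/K)+o(1).$$

Since $L^{-1}$ is uniformly continuous, Eq. (10) follows.

### 2. Result 2: the switching function

Write $T=T_K$ and $s=T-t$. Result 1 gives $K\asymp e^{-\lambda T}$, so $|\xi(t)|\le Ce^{-\lambda t}$ on $[t_1,T]$. Let $(p_\phi,p_\xi)$ be the costate in the coordinates (3). Transversality gives $p_\phi(T)=0$, and we normalise $\eta=p_\xi(T)$ to unit length.

The adjoint equations have the form

$$\frac{dp_\phi}{ds}=O(K)p_\phi+O(K+e^{-2\lambda t})p_\xi,\qquad \frac{dp_\xi}{ds}=M^Tp_\xi+O(K)p_\phi+O(e^{-\lambda t})p_\xi.$$

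Set $q=p_\phi/K$ and $\zeta=e^{\lambda s}p_\xi$. Since $Ke^{\lambda s}\asymp e^{-\lambda t}$,

$$\begin{aligned}\frac{dq}{ds}&=O(K)q+O(e^{-\lambda s}+e^{-\lambda t})\zeta,\\ \frac{d\zeta}{ds}&=(M^T+\lambda)\zeta+O(e^{-\lambda t})(|q|+|\zeta|).\end{aligned}\tag{A3}$$

The matrix $e^{(M^T+\lambda)s}$ is bounded for $s\ge0$, and all the remaining coefficients have bounded integrals over $[t_1,T]$. By Gronwall's inequality, $q$ and $\zeta$ are bounded. Variation of constants now gives, for some $0<\kappa<\lambda$,

$$\zeta=e^{(M^T+\lambda)s}\eta+O(e^{-\lambda t})=(\eta\cdot e_1)\,e_1^*+O(e^{-\kappa s}+e^{-\lambda t}).\tag{A4}$$

The switching function $\sigma=p\cdot b$ satisfies $e^{\lambda s}\sigma=Ke^{\lambda s}qZ+\zeta\cdot(\beta+R_1)$. Also, $\phi-\phi_0-t=O(Kt)=O(e^{-\kappa t})$. Hence

$$e^{\lambda s}\sigma=(\eta\cdot e_1)\,\beta_1(\phi_0+t)+O(e^{-\kappa s}+e^{-\kappa t}).\tag{A5}$$

The time derivative of the error obeys the same bound almost everywhere. Indeed, $\dot q$ is bounded, $\dot\phi=1+O(K)$ and $\dot\xi=O(e^{-\lambda t})$, while Eqs. (A3) and (A4) give $\dot\zeta=O(e^{-\kappa s}+e^{-\lambda t})$.

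It remains to show that $\eta\cdot e_1$ is not small. For bounded $s$, the first equality in Eq. (A4) gives $\sigma=\eta\cdot e^{Ms}\beta(\phi_0+T-s)+o(1)$. We insert $F=K\operatorname{sgn}\sigma$ in Eq. (A1) and use $\xi(T)=0$:

$$-\eta\cdot\xi^0(T)=K\Big[\int_0^\infty|\eta\cdot e^{Ms}\beta(\phi_0+T-s)|\,ds+o(1)\Big]\ge cK.$$

Since $\xi^0(T)=e^{-\lambda T}[\psi e_1+o(1)]$, we obtain $-\psi\,\eta\cdot e_1\ge c$.

For large $t_*$, Eq. (A5) and its derivative show that $\sigma$ has exactly one zero near each zero of $\beta_1(\phi_0+t)$ in $[t_*,T-t_*]$, up to end effects, and no others. They also give the stated position of these zeros and the sign in Eq. (11). The number of zeros is $\nu T/P+O(1)=\nu\ln K/\ln|\rho|+O(1)$.

### 3. Swings, bangs and coordinates for the Liénard equation

The trajectories that we count satisfy $|V'(x)|>K$ wherever $v=0$. In case (i) this holds because they stay in a compact set that excludes the origin. For exterior van der Pol trajectories it follows from $K<A$. Each trajectory thus splits into finitely many swings.

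*Comparison.* For two graphs $v_1(x)$ and $v_2(x)$, driven by forces $F_1$ and $F_2$, the quantity $\Delta=(v_1^2-v_2^2)/2$ obeys

$$\frac{d\Delta}{dx}=-\frac{2\mu h}{v_1+v_2}\,\Delta+F_1-F_2.\tag{A6}$$

The coefficient is integrable, since $\int dx/v$ is a travel time. If $F_1\ge F_2$, each of the inequalities $\Delta\ge0$ and $\Delta>0$ is therefore preserved as $x$ increases. It follows that the exterior critical arcs lie above $\Gamma$, and that $x_{cn}$ increases with $n$ and $K$ while it is finite. The interior arcs lie below $\Gamma$, and $\hat x_{cn}$ decreases with $n$.

We say that an amplitude $a$ has *rank* $n$ if $x_{c,n-1}<a\le x_{cn}$ or $\hat x_{cn}\le a<\hat x_{c,n-1}$. A swing that is strictly above the $j$th exterior arc stays above it. It therefore misses $\Gamma$ and ends at an amplitude greater than $x_{c,j-1}$. The reversed statement holds inside. By induction, **at least $n$ swings are needed from an amplitude of rank $n$**. Result 1 shows that $T_K$ is finite for small $K$, and hence for every $K$, so the amplitudes considered have finite rank.

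*Bangs.* The following interlacing argument is classical [4,8], and its abnormal case appears in Ref. [3]. Equation (2) gives

$$\dot p_2=-p_1+\mu hp_2,\qquad p_1v-p_2(\mu hv+V')+K|p_2|=-p_0.\tag{A7}$$

The zeros of $p_2$ are simple, and transversality gives $K|p_2(T)|=-p_0$.

If $p_0=0$, Eq. (A7) shows that $p_2$ and $v$ have the same zeros, including one at $T$. Thus $F=\pm K\operatorname{sgn}v$ with a fixed sign. By Eq. (A6), only the minus sign can reach $\Gamma$ from outside, and only the plus sign from inside. The trajectory is then critical.

If $p_0<0$, then $p_2V'<0$ wherever $v=0$. Hence $p_2$ is positive at the start of each swing and negative at the end of each complete swing. At a zero inside a swing, $\dot p_2=p_0/v<0$. Every swing therefore contains at most one switching, from $+K$ to $-K$, and every swing but the last contains exactly one. By Eq. (A6), the last swing must contain a switching outside the cycle and cannot contain one inside.

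We conclude that **a non-critical optimal trajectory with $n$ swings has $n+1$ bangs outside and $n$ bangs inside**. A critical one has $n$ bangs.

*Coordinates.* The fixed point $A$ of $\Pi$ is hyperbolic and attracts $(0,\infty)$. The series for $\chi$ and the series

$$\ln k'(a)=\sum_{j\ge0}\big[\ln\Pi'(\Pi^j(a))-\ln\Pi'(A)\big]\tag{A8}$$

therefore converge locally uniformly with all derivatives. They satisfy $k\circ\Pi=k/\delta$ and $\chi+\vartheta=\chi\circ\Pi+P/2$.

To the point reached from $(-a,0)$ after an undriven time $t$ of either sign, assign

$$\phi=\chi(a)+t,\qquad \psi=k(a)e^{-\lambda\phi}.$$

The two identities above, together with $k'>0$, show that $(\phi\bmod P,\psi)$ is a smooth chart on $\mathbb R^2\setminus\{0\}$. In this chart the undriven motion is $\dot\phi=1$, $\dot\psi=-\lambda\psi$.

The function $J=\psi e^{\lambda\phi}$ is a first integral with $dJ\ne0$. Consequently,

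$$dJ=e^{\lambda\phi}m\,[(\mu hv+V')\,dx+v\,dv]$$

for a smooth function $m>0$, with $m(-A,0)=1/V'(A)$. Put $Z=\partial_v\phi$. For small $K$ we can use $\phi$ as the independent variable on compact sets:

$$\frac{d\psi}{d\phi}=-\lambda\psi+\frac{Fmv}{1+FZ},\qquad \frac{dt}{d\phi}=\frac1{1+FZ}.\tag{A9}$$

Since $dJ$ is closed, $e^{\lambda\phi}m$ has logarithmic derivative $\mu h$ along undriven orbits. On the cycle this gives

$$\beta=mv,\qquad e^{\lambda\phi}|\beta(\phi)|=w(\phi).\tag{A10}$$

In particular, (C) and (S) hold for every oscillator satisfying (L).

For the van der Pol oscillator, the chart is uniform as $\mu\to0$. On compact intervals, and with all derivatives,

$$\Pi(a)=a-\frac{\pi\mu}8a(a^2-4)+O(\mu^2),\qquad \vartheta(a)=\pi+O(\mu).$$

Thus $\Pi^j(a)-A=O(e^{-c\mu j})$. The terms of the series (A8) are $O(\mu e^{-c\mu j})$, so its partial sums are bounded and $(\Pi^j)'\asymp\delta^{-j}$. Differentiating the partial sums shows inductively that the higher derivatives of $\Pi^j$ are also $O(e^{-c\mu j})$. Hence $\ln k'$, $\chi$ and their derivatives are bounded independently of $\mu$.

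For bounded $t$, the variables $(a,t)$ are an $O(\mu)$ perturbation of polar coordinates. On a compact annulus, the chart, its inverse, $m$, $1/m$ and $Z$ therefore have bounds and Lipschitz constants independent of small $\mu$.

### 4. Result 3: optimality of the critical trajectories

The central claim is that **an optimal trajectory from $I$ that meets a critical arc follows the critical trajectory from then on**.

The claim implies result 3. Consider an exterior swing of an optimal trajectory that starts at rank $j$, and hence on or below the $j$th arc. If it ended at an amplitude greater than $x_{c,j-1}$, it would meet that arc and then leave it, contrary to the claim.

Similarly, an interior swing from rank $j$ that ended at an amplitude below $\hat x_{c,j-1}$ would meet the $j$th interior arc and leave it. Here the left end of the arc lies within the range of the swing, because $V'\le K$ at that end.

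Every swing therefore lowers the rank or reaches $\Gamma$. From rank $n$ there are exactly $n$ swings, and the count of bangs in Sec. 3 of this Appendix gives Eq. (9). Uniqueness at a critical amplitude is the claim applied at the initial point.

*Confinement.* In case (i), the optimal trajectory and its critical continuation stay in a fixed compact subset of $\mathbb R^2\setminus\{0\}$, by Sec. 1.

In case (ii), suppose that the largest amplitude along the optimal trajectory is attained after the initial time. Draw the swing that ends there and the next swing in the same half-plane. The second starts on or to the left of the first and ends on or below it, so the two meet. The trajectory then visits two opposite states at different times. This is impossible, because $T_K$ is even and decreases strictly along optimal trajectories. The amplitudes thus never exceed the initial one. Both trajectories again stay in a fixed compact annulus, uniformly for small $\mu$ and $K<A$.

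*Small bounds.* We now prove the claim for $K\le K_0$. In case (ii) all constants, including $K_0$, are independent of small $\mu$.

Extend the optimal trajectory by $F=0$ after it reaches $\Gamma$. We compare it with the critical trajectory, labelled by the subscript $c$, at equal values of the phase. Let $\phi_0$ be the phase of the meeting point, $\theta$ the final phase of the critical trajectory, and $\ell=\theta-\phi_0$.

Where $|v_c|$ is small, $dv_c/d\phi$ is bounded away from zero and has the sign of $-x_c$. Also, $v_c$ is uniformly Lipschitz. On a phase interval of length at most one, the set $\{|v_c|\le r\}$ therefore has measure at most $Cr$. For any function $0\le g\le2K$ on such an interval, $\int g\le CKr+r^{-1}\int|v_c|g$. Optimising over $r$ gives

$$\Big(\int g\,d\phi\Big)^2\le CK\int|v_c|\,g\,d\phi.\tag{A11}$$

Taking $g=2K$ shows that $\int|v_c|\,d\phi\ge c$ on every unit interval. Integrating Eq. (A9) along the critical trajectory, we find

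$$|\psi(\phi_0)|=K\int_{\phi_0}^{\theta}e^{\lambda(\phi-\phi_0)}\frac{m|v_c|}{1+F_cZ}\,d\phi.$$

The left-hand side is bounded, so

$$K\sum_{0\le j\le\ell}e^{\lambda j}\le C,\qquad\text{and in particular}\quad K\ell\le C.\tag{A12}$$

Now put $g=|F-F_c|$ and $D=\pm(\psi-\psi_c)$, with the upper sign outside the cycle. Since $F_c=\mp K\operatorname{sgn}v_c$, we have $\pm v_c(F-F_c)=|v_c|g$. Subtracting the two copies of Eq. (A9) gives

$$\frac{dD}{d\phi}=[-\lambda+O(K)]\,D+\gamma(\phi)\,|v_c|\,g,\qquad \gamma\asymp1,\qquad D(\phi_0)=0.\tag{A13}$$

Since $K\ell\le C$, it follows that $0\le D\le C\int g$ and

$$D(\theta)\asymp E:=\int_{\phi_0}^\theta e^{-\lambda(\theta-\phi)}|v_c|\,g\,d\phi\le C.$$

Let $E_j$ be the contribution to $E$ from $[\theta-j-1,\theta-j]\cap[\phi_0,\theta]$. Equations (A11) and (A12), with the Cauchy–Schwarz inequality, give

$$\int_{\phi_0}^\theta g\,d\phi\le C\sum_{0\le j\le\ell}\big(Ke^{\lambda j}E_j\big)^{1/2}\le C\sqrt E.\tag{A14}$$

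By Eq. (A9), the times at which the two trajectories reach the phase $\theta$ differ by at most $C\int(g+KD)\,d\phi\le C\sqrt E$. This bounds the total gain over all the swings.

Suppose that $E>0$. Then the optimal trajectory has not reached $\Gamma$ at phase $\theta$. It arrives no later than the critical one, so its remaining phase interval has length $\ell'\le C\sqrt E$. At phase $\theta$ it lies within $CE$ of an extreme point of the cycle, where $v=0$. Hence $|v|\le C(E+\ell')\le C\sqrt E$ throughout the remaining interval. Integrating Eq. (A9) over this interval, at whose end $\psi=0$, we obtain

$$cE\le D(\theta)\le CK\ell'\sqrt E\le CKE.$$

This is impossible for small $K$. Thus $E=0$, so $F=F_c$ almost everywhere, as claimed.

*The remaining bounds in case (ii).* Let $K_0\le K<A$. For $\mu=0$, each critical arc lasts a time $\pi$ and changes the amplitude by $2K$. For small $\mu$, the duration $T$ of the critical trajectory from the meeting point is therefore bounded. By symmetry we may assume that it ends at $(A,0)$.

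This time we compare the two trajectories at equal times, with $t=0$ at the meeting point. The difference $y=x-x_c$ satisfies

$$\ddot y+\mu\frac d{dt}\big[h(x_c)y+r\big]+y=F-F_c,\qquad r=x_cy^2+\frac{y^3}3,$$

with $y(0)=\dot y(0)=0$. With $g=|F-F_c|$, Gronwall's inequality gives $|y|\le C\int_0^Tg\,dt$.

Let $p$ solve $\ddot p-\mu h(x_c)\dot p+p=0$ with $p(T)=0$ and $\dot p(T)=-1$. On each critical arc, $v_c\exp(\mu\int h\,dt)$ solves the same equation. Working backwards from $T$, we see that $p$ has the same zeros and the same sign as $v_c$. Multiplying the equation for $y$ by $p$ and integrating by parts yields

$$y(T)=\int_0^T|p|\,g\,dt+\mu\int_0^T\dot p\,r\,dt.\tag{A15}$$

Since $|p|+|\dot p|\asymp1$ and $\ddot p$ is bounded, the argument for Eq. (A11) gives $(\int g)^2\le C\int|p|g$. As $|r|\le Cy^2$, we get

$$y(T)\ge(1-C\mu)\int_0^T|p|\,g\,dt.$$

The extended optimal trajectory lies on $\Gamma$ at time $T$, so $y(T)=x(T)-A\le0$. For small $\mu$ this forces $g=0$ almost everywhere, which completes the proof.

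### 5. Result 4: critical curves and critical bounds

By Eqs. (5) and (A10), $e^{\lambda L(\theta)}=\int_{-\infty}^\theta w\,dt$. At $(-a,0)$ we have $\phi_0=\chi(a)$ and $\psi e^{\lambda\phi_0}=k(a)$. Equation (13) is therefore Eq. (10).

Let $a\in I$ be $x_{cn}$ or $\hat x_{cn}$. Along the critical trajectory, $|J|$ decreases from $|k(a)|$ at phase $\chi(a)$ to zero at phase $nP/2$. By Eq. (A12), this interval has length $O(\ln K^{-1})$. Since $m|v|=|\beta(\phi)|+O(|\psi|)$, Eqs. (A9) and (A10) give

$$\frac{d|J|}{d\phi}=-Kw(\phi)+O(K^2e^{\lambda\phi})+O(K)|J|.$$

Integrating, we obtain

$$|k(a)|=\Big[K\int_{\chi(a)}^{nP/2}w\,d\phi+O(K^2\delta^n)\Big]\big[1+O(K\ln K^{-1})\big].$$

As $\chi(a)=O(|k(a)|)$, moving the lower limit to zero causes a relative error $O(K)$. Finally, $w(t+P/2)=\delta w(t)$, so $\int_0^{nP/2}w=\Omega(\delta^n-1)/(\delta-1)$. This proves Eq. (12).

From now on we consider the van der Pol oscillator with $K<A$. Put $v_*=2A/[\mu(A^2-1)]$. For $x\le-A$ we have $\dot v>0$ at $v=0$, and

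$$\dot v\le2|x|-\mu(x^2-1)v<0\qquad\text{for }v>v_*.$$

A swing from rest therefore crosses $x=-A$ with speed at most $v_*$. In particular, $a_\infty=\lim_{a\to\infty}\Pi(a)$ is finite, and so is $k(\infty)=\delta k(a_\infty)$.

Compare a driven and an undriven swing from the same amplitude $a\ge A+1$. On $x\le-A$, the damping coefficient in Eq. (A6) is at least $\mu h(A)/v_*$, so $|\Delta(-A)|\le CK$. The undriven speed at $x=-A$ is bounded away from zero. The rest of the swing takes a bounded time and ends transversally. For small $K$, the driven swing thus ends at amplitude

$$\Pi(a)+O(K),\qquad\text{uniformly for }a\ge A+1.\tag{A16}$$

For fixed $n$ we have $x_{cn}\to A$ as $K\to0$, so $K_{cn}>0$. If $x_{cn}(K)$ is finite, comparison with the undriven swing gives $x_{c,n-1}(K)\le a_\infty$. Together with Eq. (12), this shows that $K_{cn}\to0$ as $n\to\infty$.

Critical arcs depend continuously on $K$ and on their right end point, and they end transversally because $K<A$. Hence $x_{cj}$ is continuous in $K$, with values in $(A,\infty]$, wherever $x_{c,j-1}$ is finite. Induction on $j$ then shows that, whenever $K_{cn}<A$,

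$$x_{c,n-1}(K_{cn})\le a_\infty,\qquad x_{cn}(K_{cn})=\infty.\tag{A17}$$

At $K=K_{cn}$, every swing from rest with $F=-K$ lies below the unbounded $n$th arc. It therefore ends at an amplitude at most $x_{c,n-1}$. Letting $a\to\infty$ in Eq. (A16) and using Eq. (A17), we find

$$x_{c,n-1}(K_{cn})=a_\infty+O(K_{cn}).\tag{A18}$$

Substitution in Eq. (12), with $n-1$ in place of $n$, gives Eq. (14).

### 6. Result 5: distant initial points

*Part (a).* Fix $n$ with $K_{cn}<A$, and let $K$ be close to $K_{cn}$. For $x\le-A$ and a constant force $F\in\{0,-K\}$, Eq. (6) gives $dt=(dv+\mu h\,dx)/(|x|+F)$. Along an arc with $0\le v\le v_*+1$, the contribution of $dv$ is bounded, as integration by parts shows. The travel time from $x=-X$ to $x=-A$ is therefore

$$\int_A^X\frac{\mu(u^2-1)}{u+F}\,du+O(1),\tag{A19}$$

uniformly in $X$.

At $K=K_{cn}$, the $n$th critical arc is unbounded by Eq. (A17). It is the limit of arcs that start from rest, so it satisfies $v\le v_*$ for $x\le-A$. Its travel time $t_c(X)$ from $-X$ to $-A$ is thus given by Eq. (A19) with $F=-K_{cn}$.

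Now start at $(-X,v)$, with $X\ge A+1$ and $0\le v\le v_*+1$, and apply no force until $x=-A$. The points reached lie in a fixed compact subset of $\mathcal B\setminus\Gamma$. By result 1 and monotonicity in $K$, the remaining minimum time is bounded uniformly for $K\ge K_{cn}/2$. Hence, for all such $K$,

$$t_c(X)-T_K(-X,v)\ge\int_A^X\frac{\mu K_{cn}(u^2-1)}{u(u-K_{cn})}\,du-C.$$

The right-hand side tends to infinity with $X$. Fix $X>a_\infty+1$ for which it exceeds one.

By continuity, for all $K$ sufficiently close to $K_{cn}$ we have $x_{c,n-1}<X<x_{cn}$, and the $n$th arc has speed at most $v_*+1$ at $x=-X$. Its travel time from $-X$ to $-A$ still exceeds $T_K(-X,v)$ for every $v\in[0,v_*+1]$. In particular, the critical trajectory is not optimal from that point.

An optimal trajectory from $(-X,0)$ cannot remain on or below this arc over $[-X,-A]$, because it would then be at least as slow. It must therefore rise strictly above the arc. By Eq. (A6), its first swing then misses $\Gamma$ and ends at an amplitude greater than $x_{c,n-1}$. At least $n$ further swings are needed. The trajectory is not critical, since $X$ is not a critical amplitude. It consequently has at least $n+2$ bangs.

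*Part (b).* Let $n$ be large and $K_{c,n+1}\le K<K_{cn}$, so that $x_{cn}<\infty=x_{c,n+1}$. Amplitudes above $x_{cn}$ have rank $n+1$, which gives $N(K)\ge n+2$.

By Eq. (A16) and comparison, the first swing from any exterior state at rest ends on $\Gamma$ or at an amplitude at most $a_\infty+CK$. Result 3(i), with $I=[A,a_\infty+1]$, applies to the rest of the trajectory. This part has as many swings as the rank of its initial amplitude, which is at most $n+1$. There are thus at most $n+2$ swings in all, and $N(K)\le n+3$. Part (a), applied to $K_{c,n+1}$, gives equality near that bound.

Finally, Eqs. (12) and (A18) show that $x_{cn}(K)\ge a_\infty+CK$ whenever $K/K_{c,n+1}\ge1+C'K\ln K^{-1}$, for a sufficiently large constant $C'$. The rank after the first swing is then at most $n$, and $N(K)=n+2$.

## References

[1] F. Impens and D. Guéry-Odelin, Shortcut to synchronization in classical and quantum systems, Sci. Rep. **13**, 453 (2023).

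[2] C. Ríos-Monje, C. A. Plata, D. Guéry-Odelin and A. Prados, Optimal synchronization to a limit cycle, Chaos **34** (2024).

[3] C. Ríos-Monje, C. A. Plata, D. Guéry-Odelin and A. Prados, Time-optimal synchronisation to self-sustained oscillations under bounded control, arXiv:2507.19560.

[4] E. B. Lee and L. Markus, *Foundations of Optimal Control Theory* (Wiley, 1967), Chap. 7.

[5] E. M. James, Time optimal control and the Van der Pol oscillator, J. Inst. Math. Appl. **13**, 67 (1974).

[6] R. Conti, Control and the van der Pol equation, in *Equadiff IV*, Lecture Notes in Mathematics 703 (Springer, 1979), p. 73.

[7] J. Kuben, Time-optimal control of two-dimensional systems and regular synthesis, Math. Slovaca **40**, 303 (1990).

[8] A. Ovseevich, Complexity of the minimum-time damping of a physical pendulum, arXiv:1311.5729.

[9] O. Dalin, A. Ovseevich and M. Margaliot, On the asymptotic switching density in time-optimal control of linear systems, arXiv:2609.07431.

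[10] V. Ternovski, D. Kamzolkin and V. Ilyutko, Rest-to-rest control of a variable-length pendulum: Switching counts and minimum time, arXiv:2612.42738.

[11] D. Liberzon, *Calculus of Variations and Optimal Control Theory* (Princeton University Press, 2012), Chap. 4.

[12] J. Guckenheimer, Isochrons and phaseless sets, J. Math. Biol. **1**, 259 (1975).

[13] M. D. Kvalheim and S. Revzen, Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits, arXiv:1911.11996.

[14] F. Colonius, A. Santana and J. Setti, Controllability of periodic linear systems, the Poincaré sphere, and quasi-affine systems, arXiv:2212.05308.

[15] D. Wilson and J. Moehlis, Isostable reduction of periodic orbits, Phys. Rev. E **94**, 052213 (2016).

[16] L. A. Cherkas, Dulac function for polynomial autonomous systems on a plane, Differ. Equ. **33**, 692 (1997).
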